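\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Cost of Refining Feasible Link Sets in Planar Wireless Networks Under Physical Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scheduling algorithms for the physical interference model often refine a feasible set of links into subsets whose signal-to-interference ratios are at least $\tau$ times the threshold. The best known general bound is $\lceil2\tau\rceil$ subsets. We determine the worst-case order of this cost for links in the Euclidean plane, with path-loss exponent $\kappa>2$ and threshold at least one. With adjustable and unlimited transmission power, the cost is $\Theta(\tau^{2/\kappa})$. With fixed power proportional to the $\nu$-th power of link length, where $0\le\nu\le\kappa$, it is $\Theta(\tau^{2/\kappa})$ if $2\le\nu<\kappa$ and $\Theta(\tau)$ otherwise. In particular, the cost under mean power is linear for $\kappa<4$ and drops to $\Theta(\sqrt\tau)$ at $\kappa=4$. For uniform and linear power on sets of length diversity at most $g$, the cost is $\Theta(\min\{\tau,(1+g)\tau^{2/\kappa}\})$. All hidden constants depend only on $\kappa$ and $\nu$.
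\end{abstract}

\section{Introduction}
The throughput of a wireless network is governed by the sets of links that can transmit together. Under the physical interference model, these are the sets in which every receiver has a signal-to-interference-plus-noise ratio (SINR) of at least a threshold $\sigma$. One often needs more than the bare threshold, for a faster modulation, for a margin against uncertain gains, or to meet the hypothesis of a power assignment rule. The usual remedy is \emph{refinement}, also called signal strengthening: a feasible set is split into several sets, each of which clears the threshold by a factor $\tau$.

Known refinement theorems use no geometry. Halld\'orsson and Wattenhofer \cite{HW} obtain $\lceil2\tau\rceil^2$ sets. Bang-Jensen and Halld\'orsson \cite{BH} obtain $\lceil2\tau\rceil$ sets, and linear growth is necessary for arbitrary gains.

The scheduling framework of Zhou, Li, Liu, Li and Xu \cite{Zhou} suggests that the plane might allow fewer. It maps links to disks, selects disjoint disks, and refines the result, both for adjustable and for fixed transmission power. Two geometric facts drive its analysis. Increasing the separation of nodes by a factor $\theta$ lowers the interference bound by $\theta^\kappa$, where $\kappa$ is the path-loss exponent. A packing argument buys that separation with $O(\theta^2)$ colors. For links of equal length, a factor $\tau$ therefore costs only $O(\tau^{2/\kappa})$ sets. The refinement steps in \cite{Zhou} nevertheless pay the quadratic price, and the geometric estimates there deteriorate as link lengths become diverse.

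In this paper we ask \emph{for which kinds of transmission power every feasible set, whatever its link lengths, can be refined at the geometric price $\tau^{2/\kappa}$.} To our knowledge this question has not been studied. The obstacle is that a short link may lie close to an unbounded number of longer links, so it cannot be separated from all of them. We use three devices.
\begin{enumerate}
\item We truncate the conflicts. A link avoids only the $O(\tau^{2/\kappa})$ shortest of the longer links that conflict with it.
\item We show that every ignored conflict has a \emph{guard}, a link of intermediate length. The ignored interference is charged to the guard, which was part of the original feasible set.
\item When power is proportional to the square of the length, the sums over length scales no longer converge. We replace them by a John--Nirenberg estimate on the overlap of squares around the links.
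\end{enumerate}

Our results hold in the Euclidean plane, for $\kappa>2$ and $\sigma\ge1$.
\begin{enumerate}
\item With adjustable, unlimited power, $O(\tau^{2/\kappa})$ sets always suffice (Theorem~\ref{th:adj}). Hence multiplying the threshold by $\tau$ shrinks the capacity region of any such network by a factor of at most $O(\tau^{2/\kappa})$.
\item The same bound holds, with no change of powers, for fixed power proportional to $(\text{length})^\nu$ when $2\le\nu<\kappa$ (Theorems~\ref{th:fix} and~\ref{th:crit}).
\item Both bounds are optimal. For $0\le\nu<2$ and for $\nu=\kappa$, some feasible sets need $\Omega(\tau)$ parts (Theorems~\ref{th:grid} and~\ref{th:tree}). So mean power has the geometric price exactly when $\kappa\ge4$.
\item For uniform and linear power we find the tight dependence on length diversity (Theorem~\ref{th:grid}).
\end{enumerate}

Section II fixes the model, and Section III derives separation properties of feasible sets. Section IV gives the refinement algorithm. Sections V and VI analyze it for adjustable and fixed power. Section VII proves the lower bounds, Section VIII discusses earlier work, and Section IX closes with open questions.

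\begin{table}[t]
\centering
\caption{Main notation}
\begin{tabular}{|c|l|}
\hline
$\kappa,\ \sigma$ & path-loss exponent, SINR threshold\\ \hline
$\eta,\ \xi$ & reference loss factor, ambient noise\\ \hline
$\tau,\ \nu$ & strengthening factor, exponent of fixed power\\ \hline
$d_{ji}$ & distance from the sender of $j$ to the receiver of $i$\\ \hline
$D(i,j)$ & least distance between a node of $i$ and a node of $j$\\ \hline
$\lambda_i$ & effective length $\sigma^{1/\kappa}d_{ii}$\\ \hline
$a_j(i)$ & affectance of link $j$ on link $i$\\ \hline
$T$ & a power of two of order $\tau^{1/\kappa}$\\ \hline
\end{tabular}
\end{table}

\section{Models and Preliminaries}
\subsection{Network model}
A link $i$ consists of a sender $s_i$ and a receiver $t_i\ne s_i$ in the Euclidean plane. All link sets are finite. Write $d_{ji}=d(s_j,t_i)$, and let $D(i,j)$ be the least distance between a node of $i$ and a node of $j$. The \emph{length diversity} of a set is the logarithm of the ratio between its largest and smallest link lengths. Logarithms have base two.

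The gain at distance $d$ is $\eta d^{-\kappa}$, with $\kappa>2$ and no truncation at short range. A set $S$ is \emph{feasible} at threshold $\sigma\ge1$ under powers $p_i>0$ if
\[
\frac{p_i\eta d_{ii}^{-\kappa}}{\xi+\sum_{j\in S\setminus\{i\}}p_j\eta d_{ji}^{-\kappa}}\ge\sigma\qquad\text{for all }i\in S,
\]
where $\xi\ge0$ is the noise. Define the effective length and the affectance by
\[
\lambda_i=\sigma^{1/\kappa}d_{ii}\ge d_{ii},\qquad
a_j(i)=\frac{p_j}{p_i}\Big(\frac{\lambda_i}{d_{ji}}\Big)^\kappa\quad(j\ne i),
\]
and let $a_i(i)=0$. For $i\neq j$, the product
\[
z(i,j)=a_j(i)\,a_i(j)=\Big(\frac{\lambda_i\lambda_j}{d_{ij}d_{ji}}\Big)^\kappa
\]
does not depend on the powers.

\begin{definition}
A set $S$ is a \emph{$\tau$-signal set} under $p$ if $\sum_{j\in S}a_j(i)\le1/\tau$ for all $i\in S$. Equivalently, every signal-to-interference ratio is at least $\tau\sigma$.
\end{definition}

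Every feasible set is a $1$-signal set. The affectance of \cite{HW,Zhou} has an extra factor that accounts for noise. Under the assumption made in \cite{Zhou}, this factor lies between $1$ and a constant $h$, so our upper bounds carry over on replacing $\tau$ by $h\tau$.

\subsection{Problem definition}
Given $\tau\ge1$, we study two variants of refinement.
\begin{itemize}
\item \textbf{Refinement with adjustable power.} The input is a $1$-signal set under some given powers. It must be partitioned into sets that are $\tau$-signal under powers of our choice, with no upper limit. Let $N_*(\tau)$ be the worst-case number of parts needed.
\item \textbf{Refinement with fixed power.} Both the input and the parts use powers $p_i$ proportional to $d_{ii}^{\,\nu}$. Let $N_\nu(\tau)$ be the worst-case number of parts needed.
\end{itemize}
These fixed powers are length-monotone and sub-linear exactly when $0\le\nu\le\kappa$. Uniform, mean and linear power correspond to $\nu=0$, $\kappa/2$ and $\kappa$. Under fixed power,
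\[
a_j(i)=\lambda_j^{\nu}\lambda_i^{\kappa-\nu}/d_{ji}^{\kappa}.
\]

\begin{proposition}[\cite{HW,BH}]\label{pr:old}
Under any given powers, a $1$-signal set can be partitioned into at most $\lceil2\tau\rceil$ $\tau$-signal sets. Two greedy passes produce such a partition with at most $\lceil2\tau\rceil^2$ sets.
\end{proposition}

We write $x\lesssim y$ for $x=O(y)$. Unless stated otherwise, hidden constants depend only on $\kappa$ and $\nu$.

\section{Separation properties of feasible sets}
We start with the standard packing estimate, a form of \cite[Lemma 1]{Zhou}; see also \cite{Hal}.

\begin{lemma}\label{le:pack}
Let $X$ be a set of links with $D(j,j')\ge d>0$ for all distinct $j,j'\in X$. Let $i$ be any link and let $r>0$.
\begin{enumerate}
\item[(a)] Only $O(1+r^2/d^2)$ links $j\in X$ have $D(i,j)\le r$.
\item[(b)] If $D(i,j)\ge r$ for all $j\in X$, then for $e\in\{\kappa,2\kappa\}$,
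\[
\sum_{j\in X}D(i,j)^{-e}\lesssim r^{-e}(1+r^2/d^2).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Call a $13^\kappa$-signal set a \emph{base set}. Proposition~\ref{pr:old} splits the input into $O(1)$ base sets, so it suffices to refine one base set $L$. We number its links by non-increasing length. Thus $i<j$ implies $\lambda_i\ge\lambda_j$. The words ``first'' and ``last'' refer to this order.

\begin{lemma}\label{le:sep}
For links $i<j$ of a base set,
\begin{align}
d_{ij}d_{ji}&\le(D(i,j)+\lambda_i)(D(i,j)+\lambda_j),\label{eq:prod}\\
D(i,j)&\ge12\lambda_j.\label{eq:sep}
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $D=D(i,j)$. If $D$ is attained by the two senders or by the two receivers, then \eqref{eq:prod} follows from the triangle inequality. Otherwise one of $d_{ij},d_{ji}$ equals $D$ and the other is at most $D+\lambda_i+\lambda_j$, which again gives \eqref{eq:prod}. Since $z(i,j)\le13^{-2\kappa}$,
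\[
13^2\le\frac{d_{ij}d_{ji}}{\lambda_i\lambda_j}\le(1+D/\lambda_j)^2,
\]
and \eqref{eq:sep} follows.
\end{IEEEproof}

The next corollary allows one link to stand in for the shorter links around it.

\begin{corollary}\label{co:transfer}
If $i<k<j$ belong to a base set and $D(k,j)\le4\lambda_k$, then $d_{ij}\ge d_{ik}/2$ and $d_{ji}\ge d_{ki}/2$.
\end{corollary}
\begin{IEEEproof}
Each node of $j$ is within $6\lambda_k$ of each node of $k$. By \eqref{eq:sep}, both $d_{ik}$ and $d_{ki}$ are at least $12\lambda_k$.
\end{IEEEproof}

\section{Refining with truncated conflicts}
Let $\delta=\kappa-2$ for adjustable power and for $\nu=2$. Let $\delta=\min\{\nu-2,\kappa-\nu\}$ for $2<\nu<\kappa$. For a power of two $T\ge2$, put
\[
\gamma=\frac{\delta}{2\kappa},\qquad Q=T^{1/\gamma}.
\]
Then $\gamma<1/2$, $Q\ge4$ and $Q^{-\delta}=T^{-2\kappa}$. No hidden constant below depends on $T$. In the end we take for $T$ the least power of two above $C\tau^{1/\kappa}$, where $C\geq2$ is a sufficiently large constant.

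We say that $i$ \emph{covers} $j$ if $i<j$ and
\[
D(i,j)\le T\lambda_i^{1-\gamma}\lambda_j^{\gamma}.
\]
This is the conflict relation of Halld\'orsson and Tonoyan \cite{HTprice}. A link may be covered by many others, but few of them have length close to its own.

\begin{lemma}\label{le:few}
There is an integer $M=O(T^2)$ such that each $j\in L$ is covered by fewer than $M$ links $k$ with $\lambda_k<Q\lambda_j$.
\end{lemma}
\begin{IEEEproof}
Consider the covering links with $\lambda_k/\lambda_j\in[2^n,2^{n+1})$. By \eqref{eq:sep} they are at least $2^n\lambda_j$ apart. They lie within $T2^{(n+1)(1-\gamma)}\lambda_j$ of $j$. Lemma~\ref{le:pack}(a) bounds their number by $O(1+T^24^{-n\gamma})$. Summing over $0\le n<\log Q$ gives $O(\log T+T^2)$.
\end{IEEEproof}

\begin{algorithm}[t]
\caption{Refinement with truncated conflicts}
\label{al:ref}
\begin{algorithmic}[1]
\REQUIRE A base set $L$, numbered by non-increasing length.
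\FOR{$j=1,\dots,|L|$}
\STATE Let $F(j)$ consist of the last $M$ links that cover $j$, or of all of them if there are fewer.
\STATE Forbid the colors of the links in $F(j)$.
\STATE If the power is fixed with $\nu=2$, also forbid the colors of the links in the lists $F_R(j)$ of Section VI-B.
\STATE Give $j$ the least color that is not forbidden.
\ENDFOR
\RETURN the color classes.
\end{algorithmic}
\end{algorithm}

Without line 4, Algorithm~\ref{al:ref} uses at most $M+1$ colors. The remaining lemmas of this section hold with or without that line.

If $|F(j)|=M$, we call the first link of $F(j)$ the \emph{guard} of $j$ and denote it by $k(j)$. A pair $(i,j)$ of links of the same color, with $i<j$, is \emph{guarded} if $i$ covers $j$, and \emph{far} otherwise.

\begin{lemma}\label{le:guard}
The guard $k=k(j)$ satisfies $\lambda_k\ge Q\lambda_j$ and $D(k,j)\le\lambda_k$. If $(i,j)$ is a guarded pair, then $j$ has a guard, $i<k(j)<j$, and $D(i,j)\le\lambda_i$.
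\end{lemma}
\begin{IEEEproof}
The guard is a longest one of $M$ covering links, so $\lambda_k\ge Q\lambda_j$ by Lemma~\ref{le:few}. Hence $D(k,j)\le TQ^{-\gamma}\lambda_k=\lambda_k$.

If $(i,j)$ is guarded, then $i$ covers $j$ but $i\notin F(j)$. So $F(j)$ has $M$ members, all after $i$. Thus $\lambda_i\ge Q\lambda_j$, and the same calculation gives $D(i,j)\le\lambda_i$.
\end{IEEEproof}

In particular, a pair of the same color and of similar length is far:
\begin{equation}\label{eq:same}
D(i,j)\ge T\lambda_j\quad\text{if $i<j$ share a color and }\lambda_i\le2\lambda_j.
\end{equation}

\begin{lemma}\label{le:sums}
Let $2+\delta\le b\le\kappa$ and $e\in\{\kappa,2\kappa\}$. For all $i,k\in L$,
\begin{align}
\sum_{j:\,(i,j)\text{ far}}\frac{\lambda_j^b}{D(i,j)^e}&\lesssim T^{-e}\lambda_i^{b-e},\label{eq:far}\\
\sum_{j:\,k(j)=k}\lambda_j^b&\lesssim T^{-2\kappa}\lambda_k^b.\label{eq:load}
\end{align}
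\end{lemma}
\begin{IEEEproof}
For \eqref{eq:far}, take the terms with $\lambda_j/\lambda_i\in(2^{-n-1},2^{-n}]$, where $n\ge0$. By \eqref{eq:same}, these links are at least $d=T2^{-n-1}\lambda_i$ apart. Their distance from $i$ is at least $r=T2^{-(n+1)\gamma}\lambda_i\ge d$. By Lemma~\ref{le:pack}(b), their contribution is at most a constant times
\[
(2^{-n}\lambda_i)^b\,r^{2-e}d^{-2}\lesssim T^{-e}\lambda_i^{b-e}\,2^{-n(b-2-\gamma(e-2))}.
\]
Since $b-2-\gamma(e-2)\ge\delta/\kappa$, the sum over $n$ converges.

For \eqref{eq:load}, take the terms with $Q\lambda_j/\lambda_k\in(2^{-n-1},2^{-n}]$. By Lemma~\ref{le:guard}, only $n\ge0$ occurs, and these links lie within $\lambda_k$ of $k$. By \eqref{eq:sep} and Lemma~\ref{le:pack}(a), there are $O(4^nQ^2)$ of them. They contribute $O(2^{-n(b-2)}Q^{2-b}\lambda_k^b)$. Now sum over $n$ and use $Q^{2-b}\le Q^{-\delta}=T^{-2\kappa}$.
\end{IEEEproof}

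\section{Refinement with adjustable transmission power}
\subsection{Power assignment}
We use the iterative assignment of \cite{Kes11,Kes12}. It is the rule of \cite{Zhou} with multiplier $2$, applied from the longest link to the shortest. Fix $S\subseteq L$. In this subsection all indices range over $S$. Put
\[
G_{ij}=\tau(\lambda_i/d_{ji})^\kappa\quad(i\neq j),\qquad w_i=\tau\lambda_i^\kappa\xi/\eta .
\]
If $\xi=0$, replace it by any positive number. Link $i$ has SINR at least $\tau\sigma$ when $p_i\ge w_i+\sum_{j\ne i}G_{ij}p_j$. The assignment is
\begin{equation}\label{eq:iter}
p_i=2\Big(w_i+\sum_{k<i}G_{ik}p_k\Big).
\end{equation}
Up to its constant, the following sufficient condition is due to Kesselheim \cite[Theorem 1]{Kes12}. We include the proof in our notation.

\begin{lemma}\label{le:power}
Let $\epsilon=3^{-\kappa}/16$. Suppose that every $i\in S$ satisfies
\begin{equation}\label{eq:cond}
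\sum_{j>i}\Big(\frac{\lambda_j}{D(i,j)}\Big)^\kappa\le\frac\epsilon\tau,\qquad
\sum_{j>i}z(i,j)\le\frac{\epsilon}{\tau^2}.
\end{equation}
Then the powers \eqref{eq:iter} make $S$ feasible at threshold $\tau\sigma$.
\end{lemma}
\begin{IEEEproof}
Fix $i$ and let $X=\sum_{j>i}G_{ij}p_j$. It suffices to show $X\le p_i/2$.

Let $k\ne i$ and $j>\max\{i,k\}$. By \eqref{eq:sep},
\[
d_{ki}\le d_{kj}+\lambda_j+d_{ji}\le3\max\{d_{kj},d_{ji}\}.
\]
Therefore
\[
\frac{G_{ij}G_{jk}}{G_{ik}}=\tau\Big(\frac{\lambda_jd_{ki}}{d_{ji}d_{kj}}\Big)^\kappa
\le3^\kappa\tau\Big(\frac{\lambda_j^\kappa}{d_{ji}^\kappa}+\frac{\lambda_j^\kappa}{d_{kj}^\kappa}\Big).
\]
The first condition in \eqref{eq:cond}, applied at $i$ and at $k$, now gives
\[
\sum_{j>\max\{i,k\}}G_{ij}G_{jk}\le G_{ik}/8.
\]
The same condition gives $\sum_{j>i}G_{ij}w_j\le w_i/8$. The second condition gives $\sum_{j>i}G_{ij}G_{ji}\le1/8$. Substituting \eqref{eq:iter} for each $p_j$ in $X$ yields
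\[
X\le\frac14\Big(w_i+\sum_{k<i}G_{ik}p_k+p_i+X\Big)=\frac38p_i+\frac X4 .
\]
Hence $X\le p_i/2$.
\end{IEEEproof}

\subsection{Number of parts}
\begin{theorem}\label{th:adj}
Let $\kappa>2$ and $\sigma,\tau\ge1$. A planar link set that is $1$-signal under some powers can be partitioned into $O(\tau^{2/\kappa})$ sets, each feasible at threshold $\tau\sigma$ under suitable unlimited powers. In particular, $N_*(\tau)=O(\tau^{2/\kappa})$.
\end{theorem}
\begin{IEEEproof}
Run Algorithm~\ref{al:ref} on each base set $L$, and fix $i\in L$. Under the original powers,
\[
\sum_{k\in L\setminus\{i\}}z(i,k)\le\sum_{k\in L}a_k(i)\le1 .
\]

For the far pairs, apply \eqref{eq:far} with $b=\kappa$ and with both values of $e$. These pairs contribute $O(T^{-\kappa})$ to the first sum in \eqref{eq:cond} and $O(T^{-2\kappa})$ to the second.

Let $(i,j)$ be guarded and let $k=k(j)$. Lemma~\ref{le:guard} and Corollary~\ref{co:transfer} give
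\[
z(i,j)\le4^\kappa(\lambda_j/\lambda_k)^\kappa z(i,k).
\]
Grouping the links $j$ by their guards and using \eqref{eq:load}, we get
\[
\sum_{j:\,(i,j)\text{ guarded}}z(i,j)\lesssim T^{-2\kappa}\sum_{k>i}z(i,k)\le T^{-2\kappa}.
\]
A guarded pair also has $\lambda_j\le D(i,j)\le\lambda_i$. By \eqref{eq:prod}, $d_{ij}d_{ji}\le4\lambda_iD(i,j)$, so $(\lambda_j/D(i,j))^\kappa\le4^\kappa z(i,j)$. Thus the guarded pairs contribute $O(T^{-2\kappa})$ to both sums.

For large enough $C$, every color class therefore satisfies \eqref{eq:cond}, and Lemma~\ref{le:power} applies. The total number of classes is $O(T^2)=O(\tau^{2/\kappa})$.
\end{IEEEproof}

The capacity region $\Lambda(\sigma)$ of a network consists of the non-negative vectors dominated by a convex combination of indicator vectors of feasible sets \cite{TE}.

\begin{corollary}\label{co:cap}
Let $\kappa>2$ and $\sigma,\tau\ge1$. There is $N=O(\tau^{2/\kappa})$ such that every planar network with adjustable, unlimited power satisfies $\frac1N\Lambda(\sigma)\subseteq\Lambda(\tau\sigma)$. On passing from $\sigma$ to $\tau\sigma$, the maximum weight of a feasible set and the minimum schedule length each change by a factor of at most $N$.
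\end{corollary}
\begin{IEEEproof}
Replace each feasible set by its at most $N$ parts. For the three claims, respectively, share time equally among the parts, keep the heaviest part, or schedule the parts in turn.
\end{IEEEproof}

\section{Refinement with fixed transmission power}
\subsection{Exponents strictly between $2$ and $\kappa$}
We first bound the interference from longer links. This bound also holds for $\nu=2$.

\begin{lemma}\label{le:long}
Let $2\le\nu<\kappa$ and let $S$ be a color class. Then $\sum_{i\in S,\,i<j}a_i(j)\lesssim T^{-\kappa}$ for every $j\in S$.
\end{lemma}
\begin{IEEEproof}
Take the far pairs $(i,j)$ with $\lambda_i/\lambda_j\in[2^n,2^{n+1})$. By \eqref{eq:same}, these links $i$ are at least $d=T2^n\lambda_j$ apart. Their distance from $j$ is at least $r=T2^{n(1-\gamma)}\lambda_j$, and $r\le d$. By Lemma~\ref{le:pack}(b), their affectance on $j$ is at most a constant times
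\[
(2^n\lambda_j)^\nu\lambda_j^{\kappa-\nu}r^{-\kappa}=T^{-\kappa}2^{-n(\kappa-\nu-\gamma\kappa)}.
\]
Since $\kappa-\nu-\gamma\kappa\ge\delta/2$, the sum over $n\ge0$ is $O(T^{-\kappa})$.

All guarded pairs $(i,j)$ have the same guard $k=k(j)$. By Lemma~\ref{le:guard} and Corollary~\ref{co:transfer},
\[
a_i(j)\le2^\kappa(\lambda_j/\lambda_k)^{\kappa-\nu}a_i(k)\le2^\kappa T^{-2\kappa}a_i(k).
\]
It remains to use $\sum_{i\in L}a_i(k)\le1$.
\end{IEEEproof}

\begin{theorem}\label{th:fix}
In the plane, $N_\nu(\tau)=O(\tau^{2/\kappa})$ for $2<\nu<\kappa$ and $\sigma\ge1$.
\end{theorem}
\begin{IEEEproof}
Fix a link $i$, and consider the later links of its color. By \eqref{eq:far} with $b=\nu$ and $e=\kappa$, the far pairs contribute $O(T^{-\kappa})$ to the affectance on $i$. For a guarded pair with guard $k$, Corollary~\ref{co:transfer} gives
\begin{equation}\label{eq:charge}
a_j(i)\le2^\kappa(\lambda_j/\lambda_k)^\nu a_k(i).
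\end{equation}
By \eqref{eq:load}, the guarded pairs contribute $O(T^{-2\kappa})\sum_ka_k(i)=O(T^{-2\kappa})$.

Together with Lemma~\ref{le:long}, the affectance on $i$ within its class is $O(T^{-\kappa})$. This is at most $1/\tau$ when $C$ is large.
\end{IEEEproof}

\subsection{The critical exponent $\nu=2$}
This case includes mean power at $\kappa=4$. Lemma~\ref{le:sums} is not available for $b=2$. However, power now scales like area, and feasibility bounds its density.

\begin{lemma}\label{le:density}
Let $\nu=2$. Suppose that the links of $J\subseteq L$ have $\lambda_j\le r$ and have their senders in one disk of radius $r$. Then $\sum_{j\in J}\lambda_j^2\lesssim r^2$.
\end{lemma}
\begin{IEEEproof}
Scan $J$ in order, and select $j$ if $d(s_j,s_i)>2\lambda_i$ for every $i$ selected so far. The disks of radius $\lambda_i$ around the selected senders are disjoint and lie in a disk of radius $2r$. So the selected links have $\sum\lambda_i^2\le4r^2$.

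An unselected link $j$ has $d_{ji}\le3\lambda_i$ for some selected $i$. Then $\lambda_j^2\le3^\kappa\lambda_i^2a_j(i)$. Since $\sum_ja_j(i)\le1$, the total is at most $4(1+3^\kappa)r^2$.
\end{IEEEproof}

We use the half-open dyadic squares of the plane. Any two of them are nested or disjoint. We write $|U|$ for the area of a region $U$.

For $R\in\{1,2,4,\dots,T\}$, the \emph{$R$-squares} of a link $k$ are the dyadic squares that have side in $[R\lambda_k,2R\lambda_k)$ and meet the closed disk of radius $R\lambda_k$ around $t_k$. There are at most nine of them, and all their points lie within $4R\lambda_k$ of $t_k$. Squares of different links are counted separately even if they coincide. Let $H_k$ be the $T$-square of $k$ that contains $s_k$.

Let $U$ be a dyadic square of side $u$. If $k$ has an $R$-square inside $U$, then $R\lambda_k\le u$, and $s_k$ is within $6u$ of the center of $U$. The $R$-squares of $k$ have total area at most $36R^2\lambda_k^2$. By Lemma~\ref{le:density}, there is thus an integer constant $C_0$ such that
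\begin{equation}\label{eq:carleson}
\sum_{R\text{-squares }V\subseteq U}|V|\le C_0R^2|U|.
\end{equation}
Put
\[
n_R=1+\lceil\kappa\rceil\log(T/R),\qquad M_R=2C_0R^2n_R .
\]
Let $E_R(U)$ be the set of points that lie in at least $M_R$ of the $R$-squares contained in $U$. The next lemma is the classical John--Nirenberg argument \cite{JN}.

\begin{lemma}\label{le:jn}
For every dyadic square $U$, $|E_R(U)|\le\frac12(R/T)^\kappa|U|$.
\end{lemma}
\begin{IEEEproof}
Let $A_m$ be the area of the set of points of $U$ that lie in at least $m$ of the $R$-squares contained in $U$. Thus $A_0=|U|$, and $A_m$ is non-increasing.

List these squares in the order of their links. A square that meets an earlier one is contained in it. Define the depth of a square as one plus the number of earlier squares containing it. The squares that contain a given point have depths $1,2,3,\dots$ in turn. So for $m\geq1$ the squares of depth $m$ are disjoint, have total area $A_m$, and contain all deeper squares.

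Apply \eqref{eq:carleson} to each square of depth $m$, or to $U$ if $m=0$. This gives $\sum_{m'>m}A_{m'}\le C_0R^2A_m$. With $y=2C_0R^2$, the left side is at least $yA_{m+y}$. Hence $A_{m+y}\le A_m/2$, and $A_{M_R}\le2^{-n_R}|U|$.
\end{IEEEproof}

We can now define the lists in line 4 of Algorithm~\ref{al:ref}. Consider the links $k<j$ that have an $R$-square containing $s_j$. Such a link is \emph{inner} if that square is strictly contained in $H_j$. Otherwise the square contains $H_j$, and the link is \emph{outer}. The list $F_R(j)$ consists of all inner links and the last $M_R$ outer links, or all outer links if there are fewer. Line 4 uses these lists for all $R\in\{1,2,4,\dots,T\}$.

\begin{theorem}\label{th:crit}
In the plane, $N_2(\tau)=O(\tau^{2/\kappa})$ for $\kappa>2$ and $\sigma\ge1$.
\end{theorem}
\begin{IEEEproof}
We first count the colors. An inner link $k$ has $\lambda_j\le\lambda_k<2T\lambda_j/R$ and $D(k,j)\le4R\lambda_k$. By \eqref{eq:sep} and Lemma~\ref{le:pack}(a), each of the $\log(2T/R)$ dyadic length classes in this range has $O(R^2)$ inner links. Hence $|F_R(j)|\lesssim R^2\log(2T/R)$. The sum over $R$ is $O(T^2)$, so the algorithm still uses $O(T^2)$ colors.

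Next fix a color class $S$. Suppose that $i<j$ lie in $S$ and that an $R$-square $U$ of $i$ contains $s_j$. Since $i\notin F_R(j)$, the link $i$ is outer, and $F_R(j)$ has $M_R$ outer links, all strictly between $i$ and $j$. Each of them has an $R$-square that contains $H_j$. These squares are no larger than $U$, so they lie in $U$. Therefore
\begin{equation}\label{eq:inside}
H_j\subseteq E_R(U).
\end{equation}

Put $H_i'=H_i\setminus E_T(H_i)$. By Lemma~\ref{le:jn}, $|H_i'|\ge|H_i|/2$. If $i<j$ lie in $S$ and $H_j$ meets $H_i$, then $s_j\in H_j\subseteq H_i$, and \eqref{eq:inside} shows that $H_j$ misses $H_i'$. So the sets $H_i'$ with $i\in S$ are disjoint. Since $|H_j|\ge T^2\lambda_j^2$, every $J\subseteq S$ satisfies
\begin{equation}\label{eq:sparse}
\sum_{j\in J}\lambda_j^2\le\frac{2}{T^2}\,\Big|\bigcup_{j\in J}H_j\Big| .
\end{equation}

Now fix $i\in S$. For $R=2,4,8,\dots$, let $J_R$ be the set of $j\in S$ with $j>i$ and $R\lambda_i/2<d_{ji}\le R\lambda_i$. By \eqref{eq:sparse},
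\[
\sum_{j\in J_R}a_j(i)\lesssim\frac{1}{R^\kappa T^2\lambda_i^2}\,\Big|\bigcup_{j\in J_R}H_j\Big| .
\]
If $R\le T$, each of these senders lies in an $R$-square of $i$. By \eqref{eq:inside} and Lemma~\ref{le:jn}, the union has area $O((R/T)^\kappa R^2\lambda_i^2)$. So $J_R$ contributes $O(T^{-\kappa}(R/T)^2)$. If $R>T$, the union lies within $4R\lambda_i$ of $t_i$, and $J_R$ contributes $O(T^{-\kappa}(T/R)^{\kappa-2})$. The sum over all $R$ is $O(T^{-\kappa})$.

The remaining later links $j\in S$ have $d_{ji}\le\lambda_i$, so $s_j$ lies in a $1$-square of $i$. As above, $F_1(j)$ has $M_1$ outer links strictly between $i$ and $j$. Assign $j$ to the first of them, say $k$, and let $V$ be the $1$-square of $k$ containing $H_j$. The corresponding squares of all $M_1$ links lie in $V$, so $H_j\subseteq E_1(V)$. By Lemma~\ref{le:jn} and \eqref{eq:sparse}, the links assigned to a given $k$ satisfy
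\[
\sum_j\lambda_j^2\lesssim T^{-\kappa-2}\lambda_k^2 .
\]
They also satisfy $i<k<j$ and $D(k,j)\le4\lambda_k$. So Corollary~\ref{co:transfer} gives \eqref{eq:charge} with $\nu=2$. Summing over $k$, these links contribute $O(T^{-\kappa-2})\sum_ka_k(i)=O(T^{-\kappa-2})$.

Lemma~\ref{le:long} handles the earlier links of $S$. The total affectance on $i$ is thus $O(T^{-\kappa})$, which is at most $1/\tau$ for large $C$.
\end{IEEEproof}

\section{Tightness of the bounds}
In the instances below every link has total affectance strictly less than one. They are therefore feasible in the presence of noise, once all powers are scaled up by a common factor. In the lower bounds we may assume that $\tau$ exceeds a large constant, since one part is always needed.

\subsection{Grids at several scales}
\begin{theorem}\label{th:grid}
Let $\kappa>2$ and $\sigma\ge1$. In the plane:
\begin{enumerate}
\item[(a)] $N_*(\tau)$ and all $N_\nu(\tau)$ are $\Omega(\tau^{2/\kappa})$.
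\item[(b)] For $\nu\in\{0,\kappa\}$, the worst-case number of parts over inputs of length diversity at most $g$ is
\[
\Theta\big(\min\{\tau,(1+g)\tau^{2/\kappa}\}\big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Consider links with equal powers and a common effective length $\lambda$, whose senders lie on a square grid of spacing $A\lambda$. By Lemma~\ref{le:pack}(b), there is a constant $A\ge3$ for which each link has total affectance at most $1/3$.

Put $\theta=\tau^{1/\kappa}$ and $q=\lfloor\theta/(3A)\rfloor$. For $c=0,1,2,\dots$, let $r_c=4^c\theta/3$. Level $c$ is such a $q\times q$ grid with $\lambda=4^c$. Its lower left sender is at $(r_c,0)$ and its links point to the right. All its nodes lie in $[r_c,2r_c]\times[0,r_c]$. Two nodes on levels $c'\le c$ are less than $3r_c=4^c\theta$ apart. If $c'<c$, they are at least $r_c/2=4^c\theta/6$ apart.

(a) Level $0$ is a $1$-signal set. Any two of its links have $z(i,j)>\tau^{-2}$, so no powers put them in a common $\tau$-signal set. Hence $q^2$ parts are needed.

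(b) Take the levels $0,\dots,\lfloor g/2\rfloor$. Discard links, if necessary, until at most $\tau/(2\cdot6^\kappa)$ remain. Links on different levels affect each other by at most $6^\kappa/\tau$. Each total affectance is thus at most $1/3+1/2<1$.

Let $i,j$ be distinct links with $\lambda_i\ge\lambda_j$. Under uniform power, $a_j(i)=(\lambda_i/d_{ji})^\kappa>1/\tau$. Under linear power, $a_i(j)=(\lambda_i/d_{ij})^\kappa>1/\tau$. So each link needs its own part, which proves the lower bound.

For the upper bound, Proposition~\ref{pr:old} gives $O(\tau)$ parts. Alternatively, split each base set into at most $1+g$ groups, each with effective lengths in some interval $[\lambda,2\lambda)$. By \eqref{eq:sep} and Lemma~\ref{le:pack}(a), a link has $O(T^2)$ links of its group within distance $T\lambda$. Greedy coloring splits the group into $O(T^2)$ classes whose links are more than $T\lambda$ apart. By Lemma~\ref{le:pack}(b), each total affectance within a class is $O(T^{-\kappa})$, and so at most $1/\tau$ for large $C$.
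\end{IEEEproof}

\subsection{Exponents below $2$}
When $\nu<2$, many short links can together emit the power of one long link while staying far apart relative to their own length. We nest this configuration.

\begin{theorem}\label{th:tree}
In the plane, $N_\nu(\tau)\ge\frac13\lfloor\tau/4^\kappa\rfloor$ for $0\le\nu<2<\kappa$ and $\sigma\ge1$.
\end{theorem}
\begin{IEEEproof}
Let $n=\lfloor\tau/4^\kappa\rfloor\ge1$. We construct link sets $L_1,\dots,L_n$. The links of $L_m$ form a rooted tree in which every root-to-leaf path has $m$ links, with these properties:
\begin{enumerate}
\item[(i)] the children of a link have equal powers, which add up to the power of that link;
\item[(ii)] every link has total affectance less than $1$;
\item[(iii)] if $j$ is a proper descendant of $i$, then $a_j(i)\ge p_j/(4^\kappa np_i)$.
\end{enumerate}

The set $L_1$ is a single link. Suppose that $L_m$ is built, that $m<n$, and that its root has effective length $\lambda$. If $\nu>0$, take a large integer $q$ and put $\lambda'=q^{2/\nu}\lambda$. If $\nu=0$, take $q=1$ and a large $\lambda'$. Put $r=n^{1/\kappa}\lambda'$.

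The root of $L_{m+1}$ has effective length $\lambda'$. Its receiver is at the origin, and its sender is on the negative horizontal axis. Its subtrees are $q^2$ translates of $L_m$, with their root senders at the points
\[
(2r+xr/q,\ yr/q),\qquad x,y\in\{0,\dots,q-1\}.
\]
Property (i) holds because $(\lambda'/\lambda)^\nu=q^2$.

Let $\lambda'\to\infty$ with $L_m$ fixed. Since $\nu<2$, the spacing $r/q$ tends to infinity. Eventually every node of every translate is at distance between $r$ and $4r$ from the origin, and at least $r$ from the new sender. This gives (iii) for the new root. The translates together have $m$ times the power of the root, so the root has total affectance at most $m(\lambda'/r)^\kappa=m/n<1$.

A link in a translate receives additional affectance $O((\lambda')^{\nu-\kappa})$ from the root. By Lemma~\ref{le:pack}(b), it receives $O((r/q)^{-\kappa})$ from the other translates. Here the constants may depend on $L_m$. Both terms tend to zero, so (ii) holds for large $\lambda'$.

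Now let $S$ be a non-empty $\tau$-signal subset of $L_n$. Walk from the root to a leaf, choosing a child uniformly at random at each step. By (i), link $j$ is visited with probability $p_j/p_0$, where $p_0$ is the power of the root. Let $Y$ be the number of visited links of $S$. Writing $j\prec i$ when $j$ is a proper descendant of $i$, property (iii) gives
\[
\mathbb E\binom Y2=\sum_{i\in S}\frac{p_i}{p_0}\sum_{j\in S,\,j\prec i}\frac{p_j}{p_i}
\le\frac{4^\kappa n}{\tau}\,\mathbb EY\le\mathbb EY .
\]
Hence $(\mathbb EY)^2\le\mathbb EY^2\le3\,\mathbb EY$, and $\mathbb EY\le3$. So $S$ has total power at most $3p_0$, whereas $L_n$ has total power $np_0$. At least $n/3$ parts are needed.
\end{IEEEproof}

These lower bounds also hold for the weight lost by keeping a single $\tau$-signal subset, as the algorithms of \cite{Zhou} do after refinement. Use unit weights in Theorem~\ref{th:grid} and the weights $p_j$ in Theorem~\ref{th:tree}. In particular, the order of $N$ in Corollary~\ref{co:cap} is optimal.

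Proposition~\ref{pr:old} and Theorems~\ref{th:adj}--\ref{th:tree} together answer our question.

\begin{corollary}
In the Euclidean plane, for $\kappa>2$, $\sigma\ge1$ and $\tau\ge1$, we have $N_*(\tau)=\Theta(\tau^{2/\kappa})$ and
\[
N_\nu(\tau)=
\begin{cases}
\Theta(\tau), & 0\le\nu<2,\\
\Theta(\tau^{2/\kappa}), & 2\le\nu<\kappa,\\
\Theta(\tau), & \nu=\kappa .
\end{cases}
\]
\end{corollary}

\section{Related works}
Halld\'orsson and Wattenhofer \cite{HW} proved signal strengthening with quadratically many parts. Bang-Jensen and Halld\'orsson \cite{BH} reduced this to a linear number through a coloring theorem for edge-weighted digraphs. The linear bound is the one used in later SINR work such as \cite{HTprice,HTuniv}. We know of no earlier bound that is sublinear in $\tau$ and independent of both the number of links and their lengths.

The exponent $2/\kappa$ is familiar for homogeneous networks. It follows from packing arguments for links of nearly equal length, as in \cite{Hal,Zhou}. It also describes how the transmission capacity of a Poisson network depends on the threshold \cite{Weber}. Corollary~\ref{co:cap} shows that, with unlimited power control, no planar network loses throughput at a faster rate.

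Halld\'orsson and Tonoyan \cite{HTgraphs,HTprice,HTuniv} approximate the physical model by conflict graphs. Our covering relation is theirs, and our estimates for far pairs follow their packing arguments while tracking the dependence on $T$. A proper coloring of such a graph can need $\Omega(\log\log\Delta)$ colors on a set that is feasible with power control, where $\Delta$ is the length ratio. The best graphs in their framework still lose $\Theta(\log^*\Delta)$. Truncation avoids this loss because it uses the feasibility of the input to pay for the ignored conflicts.

The open range $2<\nu<\kappa$ also appears in \cite{HTprice}, for a different question: these fixed powers come within $O(\log\log\Delta)$ of optimal power control in scheduling. That paper uses tree-shaped instances for lower bounds as well. For refinement, Theorem~\ref{th:crit} places the endpoint $\nu=2$ on the favorable side.

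Iterative power assignment in the form \eqref{eq:iter} and the condition of Lemma~\ref{le:power} are due to Kesselheim \cite{Kes11,Kes12}. Effective lengths are used in \cite{Kes12,HTuniv}. In Section VI-B, inequality \eqref{eq:carleson} is a Carleson packing condition, and the sets $H_i'$ show that each color class is a sparse family of squares. Both notions come from dyadic harmonic analysis \cite{LN}.

\section{Conclusion}
We have determined, up to constant factors, the cost of refining a feasible set in the plane for $\kappa>2$ and $\sigma\ge1$. Adjustable unlimited power attains the geometric price $\tau^{2/\kappa}$ for arbitrary link lengths. Among the fixed powers $(\text{length})^\nu$ with $0\le\nu\le\kappa$, exactly those with $2\le\nu<\kappa$ attain it. The others admit no asymptotic improvement over the bound for arbitrary gains.

Our constants are large, so the improvement over $\lceil2\tau\rceil$ is asymptotic, and good bounds for small $\tau$ remain to be found. We also leave open the cost under a maximum transmission power, and the exact dependence on length diversity for $0<\nu<2$.

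\appendix[Proof of Lemma 1]
\begin{IEEEproof}
(a) From each link $j\in X$ with $D(i,j)\le r$, choose a node within distance $r$ of a node of $i$. The open disks of radius $d/2$ around the chosen nodes are disjoint. Each lies in the disk of radius $r+d/2$ around $s_i$ or around $t_i$. Comparing areas, there are at most $2(1+2r/d)^2$ such links.

(b) By (a), the number of links with $2^nr\le D(i,j)<2^{n+1}r$ is $O(4^n(1+r^2/d^2))$. Each of them contributes at most $(2^nr)^{-e}$. Since $e>2$, the sum over $n\ge0$ is $O(r^{-e}(1+r^2/d^2))$.
\end{IEEEproof}

\end{document}
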